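# Tensor Singular Values via Infinitesimal Orthogonalized Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik, Mahfoud and Debbah relax orthogonalized tensor deflation by damping the leading singular direction by a factor $1-\gamma$, and they tune $\gamma$ for one step. This paper asks what the relaxed step computes when it is repeated indefinitely. For a matrix, it computes the singular values. We prove that, as $\gamma\to0$, an arbitrary tensor behaves exactly like a matrix whose singular values $\sigma_r$ are indexed by a real number $r$. The largest of them is the spectral norm. Their total multiplicity is invariant under all invertible changes of basis, and it equals the rank when the components are linearly independent, however correlated they are. They satisfy a multiplicative Hoffman–Wielandt inequality with the sharp constant one, an exact determinant formula, and dimension-free analogues of the Weyl and Courant–Fischer theorems. For fixed $\gamma$, the total multiplicity determines the exponential rate of the deflation up to a factor $1+O(\gamma)$. The results cover real tensors deflated on one or two modes and complex tensors deflated on any set of modes.

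## 1. Introduction

The singular values of a matrix can be found by *deflation*: compute a best rank-one approximation, remove it, and repeat. For tensors this procedure loses its main properties. Subtracting a best rank-one approximation can raise the rank (Stegeman & Comon, 2010), and successive subtractions are valid in every order only under an orthogonality condition (Ribot et al., 2024).

Projecting out the leading direction (Mackey, 2008) does not give well-defined values either. Take $\sum_{i=1}^3x_i\otimes e_i\otimes e_i$, with $x_1,x_2$ orthonormal and $x_3=(x_1+x_2)/\sqrt2$. Projection on the first mode returns $(1,1)$ or $(1,1/\sqrt2)$, depending on how the first tie is broken.

Seddik, Mahfoud & Debbah (2023) replace the projection by $I-\gamma uu^\top$. They analyze one such step on a rank-two spiked tensor and choose $\gamma$ to improve the recovery of the second component. For $\gamma<1$ the step is invertible, so it can be repeated forever. On a matrix with singular values $\sigma_i$, each step multiplies the current largest one by $1-\gamma=e^{-h}$. The successive spectral norms $\lambda_k$ therefore satisfy
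$$h\,\#\{k:\lambda_k>\tau\}\;\xrightarrow[\gamma\to0]{}\;\sum_i\log_+(\sigma_i/\tau).\tag{1}$$
*Does this limit exist for a tensor, and does it define singular values?* We answer both questions positively.

Two earlier constructions have a similar aim. The higher-order SVD (De Lathauwer et al., 2000) uses the singular values of the unfoldings, which inherit matrix inequalities (Chrétien & Wei, 2015). These values can be much larger than the spectral norm. For the Gaussian noise of §3.3, they are of order $\sqrt p$ while the spectral norm is bounded. Closest to our work, Derksen (2017) defines singular values with fractional multiplicities from additive decompositions and the nuclear norm. His definition applies to the tensors he calls *tight*. Other tensors, including $2\times2\times2$ ones, are assigned a more general "singular value region". The idea of reading a spectrum from a gradient flow also appears in Bungert et al. (2021), for one-homogeneous functionals on Hilbert spaces.

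Our method comes from tensor scaling, where the Frobenius norm is minimized over changes of basis. The asymptotic rate of that minimization is a classical invariant (Kempf, 1978; Ness, 1984), related to the slice rank (Blasiak et al., 2017; Derksen, 2020). Hirai & Sakabe (2024) show that gradient descent attains it for smooth objectives, and Doğan et al. (2026) give algorithms for related invariants. We show that relaxed deflation is exactly a subgradient method for the *spectral* norm in the same geometry. On one mode, its rank-one update is of the kind used for ellipsoidal rounding (Khachiyan, 1996).

**Key contributions:**

1. The limit (1) exists for every tensor and does not depend on tie-breaking. It defines singular values $\sigma_r$, and the speed of convergence does not depend on the tensor or its size (§3.2.1).
2. Their total multiplicity is an explicit invariant $R$ under invertible changes of basis. It also governs the deflation at fixed $\gamma$ (§3.2.2).
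3. The $\sigma_r$ obey a sharp Hoffman–Wielandt inequality and analogues of the other basic theorems on matrix singular values (§3.2.3 and §3.2.4).
4. For a spiked tensor with correlated components, they count the spikes and satisfy an exact identity involving the strengths and correlations (§3.3).

## 2. Notations and Background

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Over $\mathbb R$, "Hermitian" means symmetric and "unitary" means orthogonal. Inner products are linear in the second argument. We write $a\vee b=\max(a,b)$, $a_+=a\vee0$, $\log_+a=(\log a)_+$, and $|C|=(C^*C)^{1/2}$ for a matrix $C$.

### 2.1 Tensor Notations

**Norms and contractions:** Let $\mathcal T\in\mathbb K^{p_1\times\cdots\times p_d}$ be nonzero, with $d\ge2$. Its spectral norm $\|\mathcal T\|$ is the maximum of $|\langle u_1\otimes\cdots\otimes u_d,\mathcal T\rangle|$ over unit vectors $u_j\in\mathbb K^{p_j}$. Applying a matrix $C$ to mode $j$ gives $\mathcal T\times_jC$. If $\mathcal T_{(j)}$ is the mode-$j$ unfolding, we put $\rho_j(\mathcal T)=\mathcal T_{(j)}\mathcal T_{(j)}^*/\|\mathcal T\|_F^2$.

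**Best rank-one approximation:** A best rank-one approximation has the form $\lambda\mathbf u$, where $\mathbf u=u_1\otimes\cdots\otimes u_d$ has unit factors and $\lambda=\langle\mathbf u,\mathcal T\rangle=\|\mathcal T\|$. Optimality in $u_j$ gives, for every matrix $C$,
$$\langle\mathbf u,\mathcal T\times_jC\rangle=\lambda\,u_j^*Cu_j.\tag{2}$$

**Slice rank:** The slice rank $\operatorname{srk}(\mathcal T)$ is the least number of tensors, each having an unfolding of rank one, that sum to $\mathcal T$.

### 2.2 Geometry of Changes of Basis

Fix weights $\theta_j\ge0$ with $\sum_j\theta_j=1$. The *active modes* are $J=\{j:\theta_j>0\}$, and all sums and tuples indexed by $j$ run over $J$ unless stated otherwise. For a tuple of matrices $A=(A_j)$, let $A\cdot\mathcal T$ be the result of applying $A_j$ to each active mode. Products and matrix functions of tuples are taken componentwise. We call $A$ a *contraction* if all $\|A_j\|\le1$.

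For a Hermitian tuple $H$ and invertible tuples $A,B$, set
$$|H|_\theta^2=\sum_j\frac{\|H_j\|_F^2}{\theta_j},\qquad D(A,B)=\big|\log|BA^{-1}|\big|_\theta.\tag{3}$$
Let $\mathcal M$ be the set of invertible tuples modulo left multiplication by unitary tuples. The map $A\mapsto A^*A$ identifies $\mathcal M$ with a product of cones of positive definite matrices, and $D$ with the product of their rescaled affine-invariant metrics (Bhatia, 2007, Ch. 6). Thus $\mathcal M$ is a complete Riemannian manifold. Its geodesics are the curves $t\mapsto e^{tH}A$, of speed $|H|_\theta$, and right multiplications are isometries.

Given a continuous $f:\mathcal M\to\mathbb R$, an *$f$-flow* is a Lipschitz curve $(X_t)_{t\ge0}$ such that
$$\tfrac12D(X_b,B)^2-\tfrac12D(X_a,B)^2\le\int_a^b\big(f(B)-f(X_t)\big)\,dt\tag{4}$$
for all $B\in\mathcal M$ and $0\le a\le b$. This is the evolution variational inequality of Ambrosio et al. (2008). We reprove the few standard properties of flows that we use.

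## 3. Model & Main Results

### 3.1 Iterated Relaxed Deflation

Let $\gamma\in(0,1)$, $h=-\log(1-\gamma)$ and $\gamma_j=1-e^{-h\theta_j}$. A *run* starts at $\mathcal T_0=\mathcal T$. At step $k$ it picks any best rank-one approximation $\lambda_k\,u_{k,1}\otimes\cdots\otimes u_{k,d}$ of $\mathcal T_k$ and sets
$$\mathcal T_{k+1}=\big(I-\gamma_j\,u_{k,j}u_{k,j}^*\big)_{j\in J}\cdot\mathcal T_k.\tag{5}$$
The sequence $\lambda_k$ is positive and nonincreasing. The choice $\theta=(1,0,0)$ gives the step of Seddik, Mahfoud & Debbah (2023). The following assumption is in force throughout.

**Assumption 3.1.** Either $|J|\le2$ or $\mathbb K=\mathbb C$.

A real tensor can thus be deflated on all its modes, provided that complex rank-one approximations are used.

### 3.2 Analysis of the Iterated Deflation

#### 3.2.1 Limiting Singular Values

**Theorem 3.2.** There is a unique nonincreasing, left-continuous function $r\mapsto\sigma_r(\mathcal T)\ge0$ on $(0,\infty)$ such that, for every $\tau>0$ and every choice of runs,
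$$h\,\#\{k:\lambda_k>\tau\}\;\xrightarrow[\gamma\to0]{}\;\int_0^\infty\log_+\frac{\sigma_r(\mathcal T)}{\tau}\,dr.\tag{6}$$
It satisfies $\sigma_r(\mathcal T)=\|\mathcal T\|$ for $r\le1$. Moreover, let $\Lambda(t)$ be the level $\tau\in(0,\|\mathcal T\|]$ at which the right side of (6) equals $t$. Then every run with $h\le1$ satisfies
$$\Big|\log\frac{\lambda_k}{\Lambda(kh)}\Big|\le2h\sqrt k+2h^2k\qquad\text{for all }k\ge0.\tag{7}$$

*Proof.* See Appendix B.1. ∎

We call the $\sigma_r$ the *deflation singular values* of $\mathcal T$ for the weights $\theta$, and we set $\sigma_r(0)=0$. By (1), for a matrix $\sigma_r$ is the usual singular value of index $\lceil r\rceil$. For a tensor the spectrum can be continuous.

**Example:** Let $\theta=(1,0,0)$ and $\mathcal T=x_1\otimes e_1\otimes e_1+x_2\otimes e_2\otimes e_2$, where $x_1,x_2$ are real unit vectors with $\langle x_1,x_2\rangle=\alpha\in(0,1)$. Appendix B.6 shows that $\sigma_r=0$ for $r\ge2$ and
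$$\sigma_r^2=\min\Big\{1,\ \frac{1-\alpha^2}{2\alpha}\,\frac{\sqrt{r(2-r)}}{r-1}\Big\}\qquad(1<r<2).$$
The correlation changes the shape of the spectrum, but the total multiplicity remains two. This invariance is a general fact.

#### 3.2.2 Total Multiplicity and Rate of Decay

**Definition 3.3.** A *cover* of $\mathcal T$ is a tuple $K$ of positive semidefinite matrices with the following property. In orthonormal eigenbases of the $K_j$, with eigenvalues $\kappa_{j,i}$, every nonzero entry $T_{i_1\dots i_d}$ satisfies $\sum_j\kappa_{j,i_j}\ge1$. Let $R(\mathcal T)$ be the infimum of $|K|_\theta^2$ over all covers.

This is a quadratic analogue of the $G$-stable rank of Derksen (2020).

**Theorem 3.4.** We have $\sigma_r(\mathcal T)>0$ for $r<R(\mathcal T)$ and $\sigma_r(\mathcal T)=0$ for $r>R(\mathcal T)$. The number $R(\mathcal T)$ is unchanged by invertible linear maps on any of the $d$ modes, and
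$$\frac1{R(\mathcal T)}=\inf_{A\in\mathcal M}\sum_j\theta_j\|\rho_j(A\cdot\mathcal T)\|_F^2.\tag{8}$$
If $\theta_j=1/d$ for all modes, then $\operatorname{srk}(\mathcal T)/d\le R(\mathcal T)\le d\operatorname{srk}(\mathcal T)$.

*Proof.* See Lemma A.3 and Appendix B.1. ∎

The new assertion here is the first one. Identity (8) is the duality of Kempf (1978) and Ness (1984), whose right side is the least weighted squared norm on the moment polytope. The comparison with slice rank follows an idea of Blasiak et al. (2017).

With one active mode, $R$ is the rank of the corresponding unfolding. In general it need not be an integer. Write $e_{abc}=e_a\otimes e_b\otimes e_c$ and take $e_{112}+e_{121}+e_{211}$ with equal weights. The cover $K_j=\operatorname{diag}(2/5,1/5)$ and the choice $A=I$ in (8) together give $R=9/5$.

For a matrix of rank $R$, the norms $\lambda_k$ decay like $(1-\gamma)^{k/R}$. The next result extends this to tensors at fixed $\gamma$.

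**Theorem 3.5.** Let $\gamma\in(0,1)$, $R=R(\mathcal T)$ and $\bar R=(1-\gamma)^{-4}R$. Every run satisfies
$$\lambda_k\le\|\mathcal T\|\,(1-\gamma)^{\left(\sqrt{k/\bar R}-1\right)_+^2}\qquad\text{for all }k\ge0,\tag{9}$$
and
$$\frac{(1-\gamma)^4}{R}\le\liminf_{k\to\infty}\frac{\log\lambda_k}{k\log(1-\gamma)}\le\limsup_{k\to\infty}\frac{\log\lambda_k}{k\log(1-\gamma)}\le\frac{(1-\gamma)^{-2}}{R}.\tag{10}$$

*Proof.* See Appendix B.2. ∎

#### 3.2.3 Perturbation Inequalities

The example in the introduction shows that the output of full projection is discontinuous in the tensor. The deflation singular values are stable.

**Theorem 3.6.**

(a) *(Hoffman–Wielandt.)* For every invertible tuple $B$,
$$\int_0^{R(\mathcal T)}\log^2\frac{\sigma_r(B\cdot\mathcal T)}{\sigma_r(\mathcal T)}\,dr\;\le\;\sum_j\frac{\big\|\log|B_j|\big\|_F^2}{\theta_j}.\tag{11}$$
The constant one is optimal.

(b) *(Additive stability.)* Let $M=\|\mathcal T\|\vee\|\mathcal T'\|$ and $0<\tau\le\min(\|\mathcal T\|,\|\mathcal T'\|)$. For every $r>0$,
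$$\frac1r\int_0^r\log^2\frac{\sigma_q(\mathcal T)\vee\tau}{\sigma_q(\mathcal T')\vee\tau}\,dq\;\le\;\frac{4\|\mathcal T-\mathcal T'\|}{\tau}\log\frac M\tau.\tag{12}$$

(c) *(Weyl.)* For all tensors $\mathcal S,\mathcal E$ and every $r>R(\mathcal S)$,
$$\sigma_r(\mathcal S+\mathcal E)\le\frac{4\|\mathcal E\|}{1-\sqrt{R(\mathcal S)/r}}.\tag{13}$$

*Proof.* See Appendix B.3. ∎

For matrices, (11) follows from the Gel'fand–Naimark theorem (Bhatia, 1997, Ch. III). Our proof uses no singular subspaces. It runs the two deflations on different clocks, chosen so that both always have the same current multiplicity $r$.

#### 3.2.4 Variational Formulas

Put $\bar p=(\sum_j\theta_j/p_j)^{-1}$ and $\Theta=\sum_j1/\theta_j$. For an integer $k\ge1$, let $c_k(\mathcal T)$ be the minimum of $\|P\cdot\mathcal T\|$ over tuples of orthogonal projections whose kernels have dimension less than $k$. For a matrix, $c_k$ is the $k$-th singular value.

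**Theorem 3.7.**

(a) *(Determinant formula.)*
$$\exp\Big(\frac1{\bar p}\int_0^{\bar p}\log\sigma_r\,dr\Big)=\inf\big\{\|A\cdot\mathcal T\|:\ |\det A_j|=1\text{ for all }j\big\}.\tag{14}$$

(b) *(Courant–Fischer.)* For every integer $k\ge1$,
$$\tfrac18\,\sigma_{4\Theta k}\;\le\;c_k\;\le\;\exp\Big(\frac1k\int_0^k\log\sigma_r\,dr\Big).\tag{15}$$

*Proof.* See Appendix B.4. ∎

For a $p\times p$ matrix, both sides of (14) equal $|\det\mathcal T|^{1/p}$.

### 3.3 Spiked Tensors with Correlated Components

Let $\mathcal S=\sum_{i=1}^m\beta_i\,x_{1,i}\otimes\cdots\otimes x_{d,i}$, with unit vectors $x_{j,i}$ and $\beta_1\ge\dots\ge\beta_m>0$. Let $G_j$ be the Gram matrix of $x_{j,1},\dots,x_{j,m}$.

**Corollary 3.8.** Suppose that $|J|\ge2$ and that $G_j$ is invertible for $j\in J$. Then $R(\mathcal S)=m$, and
$$\int_0^m\log\sigma_r(\mathcal S)\,dr=\sum_{i=1}^m\log\beta_i+\frac12\sum_j\log\det G_j,\tag{16}$$
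$$\int_0^m\log^2\frac{\sigma_r(\mathcal S)}{\beta_{\lceil r\rceil}}\,dr\le\Gamma^2,\qquad\text{where }\Gamma=\tfrac12\,|\log G|_\theta.\tag{17}$$

*Proof.* See Appendix B.5. ∎

For the rank-two signal of Seddik, Mahfoud & Debbah (2023), with correlation $\alpha$ and two active modes, the right side of (16) is $\log\big(\beta_1\beta_2(1-\alpha^2)\big)$. We now add their noise.

**Corollary 3.9.** In the setting of Corollary 3.8, let $\theta=(\frac12,\frac12,0)$ and $\mathcal T=\mathcal S+\mathcal W/\sqrt{3p}\in\mathbb R^{p\times p\times p}$, where $\mathcal W$ has i.i.d. standard Gaussian entries. Let $N(\tau)$ be the length of $\{r:\sigma_r(\mathcal T)>\tau\}$. With probability at least $1-e^{-p/10}$, for all $\tau$ with $8<\tau<\min(\beta_m,\|\mathcal S\|-2)$,
$$m-\frac{\Big(\Gamma+\sqrt{\frac{8m}\tau\log\frac{\|\mathcal S\|+2}\tau}\Big)^2}{\log^2(\beta_m/\tau)}\;\le\;N(\tau)\;\le\;\frac m{(1-8/\tau)^2}.$$

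*Proof.* See Appendix B.5. ∎

For fixed $m$ and Gram matrices, strengths of a common order $\beta\to\infty$, and $\tau=\sqrt\beta$, both bounds tend to $m$ uniformly in $p$.

## 4. Conclusion and Future Work

Repeating the relaxed deflation with a vanishing parameter assigns a spectrum to every tensor, with no orthogonality or genericity assumption. This spectrum starts at the spectral norm, has an algebraic total multiplicity, and obeys analogues of the main matrix inequalities.

Three questions remain open. (i) Our results assume exact best rank-one approximations, which are NP-hard to compute in general (Hillar & Lim, 2013). We do not analyze runs driven by power iteration. (ii) Our proofs do not cover real deflation on three or more modes, because Lemma A.1 is false in that case. (iii) We bound the part of the spectrum due to Gaussian noise, but we do not determine its limit as $p\to\infty$.

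## A. Some Key Lemmas

Let $f(A)=\log\|A\cdot\mathcal T\|$. This function is $1$-Lipschitz on $\mathcal M$, since $\sum_j\|H_j\|\le|H|_\theta$ by the Cauchy–Schwarz inequality. A run can be written as $\mathcal T_k=A_k\cdot\mathcal T$, where
$$A_0=I,\qquad A_{k+1,j}=e^{-h\theta_ju_{k,j}u_{k,j}^*}A_{k,j}.$$
Each $A_k$ is a contraction, and $D(A_k,A_{k+1})=h$.

The first lemma uses the complex interpolation argument of Riesz and Thorin. It is the only place where Assumption 3.1 enters.

**Lemma A.1 (Convexity).** For every Hermitian tuple $H$, the function $t\mapsto\log\|e^{tH}\cdot\mathcal T\|$ is convex. If $\lambda\mathbf u$ is a best rank-one approximation of $\mathcal T$, then
$$\log\|e^H\cdot\mathcal T\|\ge\log\|\mathcal T\|+\sum_ju_j^*H_ju_j.\tag{18}$$

*Proof.* Let $\mathbb K=\mathbb C$, and let $\mathbf z$ be a unit rank-one tensor. The function $\zeta\mapsto\langle\mathbf z,e^{\zeta H}\cdot\mathcal T\rangle$ is entire. Its modulus at $t+is$ is at most $\|e^{tH}\cdot\mathcal T\|$, because $e^{isH}$ is unitary. The three-lines theorem, followed by a supremum over $\mathbf z$, gives convexity.

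Let $\mathbb K=\mathbb R$ and, after relabeling, $J\subset\{1,2\}$, with $H_j=0$ on an inactive mode. Then $\|e^{tH}\cdot\mathcal T\|$ is the maximum of $\|e^{tH_1}Ce^{tH_2}\|$ over the contractions $C$ of $\mathcal T$ with unit vectors in the other modes. A real matrix has the same norm over $\mathbb R$ and $\mathbb C$. Each of these functions is therefore log-convex, and so is their maximum.

Finally, the convex function dominates $\log|\langle\mathbf u,e^{tH}\cdot\mathcal T\rangle|$, with equality at $t=0$. By (2), the latter has derivative $\sum_ju_j^*H_ju_j$ at $0$. This gives (18). ∎

The lemma fails for three real active modes. The tensor $e_{111}-e_{122}-e_{212}-e_{221}$ takes the value $\cos(a+b+c)$ on unit vectors of angles $a,b,c$. Its real norm is one, attained up to sign at $u_j=(1/2,\sqrt3/2)$. For $H_j=te_2e_2^\top$, inequality (18) would give $1+3e^{2t}\ge e^{9t/4}$, which is false for large $t$.

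The next lemma adapts the analysis of Zhang & Sra (2016) to rank-one steps.

**Lemma A.2 (One step).** For every run and every $B\in\mathcal M$,
$$\tfrac12D(A_{k+1},B)^2-\tfrac12D(A_k,B)^2\le h\big(f(B)-f(A_k)\big)+\tfrac{h^2}2\big(1+2h+2D(A_k,B)\big).\tag{19}$$
Moreover,
$$\tfrac12D(A_{k+1},I)^2-\tfrac12D(A_k,I)^2\le he^{2h}\big(f(I)-f(A_k)+h/2\big).\tag{20}$$

*Proof.* For an invertible matrix $C$ and a unit vector $u$, put
$$P(s)=e^{-suu^*}CC^*e^{-suu^*},\qquad L(s)=-\tfrac12\log P(s),\qquad\Phi(s)=\tfrac12\|L(s)\|_F^2.$$
Since $P'=-uu^*P-Puu^*$, we have $\Phi'=u^*Lu$. Let $l_a$ be the eigenvalues of $L(s)$, and $u_a$ the coordinates of $u$ in an eigenbasis. The divided-difference formula for the derivative of the logarithm gives
$$\Phi''=\sum_{a,b}|u_a|^2|u_b|^2(l_a-l_b)\coth(l_a-l_b)\le1+2u^*|L|u.$$
Here $x\coth x$ equals $1$ at $0$ and is at most $1+|x|$. As $\|L(s)\|\le\|L(0)\|+s$, we obtain
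$$\Phi(s)-\Phi(0)\le s\,u^*L(0)u+\tfrac{s^2}2\big(1+2s+2\|L(0)\|\big).$$
If $\|C\|\le1$, then $L(s)\succeq0$ for $s\ge0$, so $\Phi''\le1+2\Phi'$. Integrating twice gives
$$\Phi(s)-\Phi(0)\le\tfrac{e^{2s}-1}2\,\Phi'(0)+\tfrac{e^{2s}-1-2s}4\le se^{2s}\big(u^*L(0)u+s/2\big).$$

Apply these bounds in mode $j$ with $C=A_{k,j}B_j^{-1}$, $u=u_{k,j}$ and $s=h\theta_j$, taking $B=I$ for the second bound. Divide by $\theta_j$ and sum over $j$. The tuple $L=(L_j(0))$ satisfies $e^L=|BA_k^{-1}|$. Hence $\|L_j\|\le D(A_k,B)$, and (18) applied to $\mathcal T_k$ gives $\sum_ju_{k,j}^*L_ju_{k,j}\le f(B)-f(A_k)$. Both claims follow. ∎

Part (iii) of the next lemma is known in greater generality (Hirai & Sakabe, 2024). We include a proof, following the normalized gradient argument of Kapovich et al. (2009).

**Lemma A.3 (Covers).** Let $K$ be a cover of $\mathcal T\neq0$.

(i) We have $\|e^{-K}\cdot\mathcal T\|\le e^{-1}\|\mathcal T\|$. Every best rank-one approximation satisfies $\sum_ju_j^*K_ju_j\ge1$.

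(ii) Order an eigenbasis of $K_j$ by decreasing eigenvalues. For an invertible tuple $A$, factor $A_j=Q_jU_j$ with $Q_j$ unitary and $U_j$ upper triangular in that basis. Then $K^A=QKQ^*$ is a cover of $A\cdot\mathcal T$. Moreover, $R$ is invariant under invertible maps on all modes.

(iii) The infimum defining $R$ is attained, and (8) holds. For every $\mu>R^{-1/2}$ there is a constant $C_\mu$ such that
$$f(I)-f(A)\le\mu D(I,A)+C_\mu\qquad\text{for all }A\in\mathcal M.\tag{21}$$

(iv) If $\theta_j=1/d$ for all modes, then $\operatorname{srk}/d\le R\le d\operatorname{srk}$.

*Proof.* A positive semidefinite tuple $K$ is a cover exactly when $e^t\|e^{-tK}\cdot\mathcal T\|$ is bounded for $t\ge0$.

(i) The logarithm of this function is convex and bounded above on $[0,\infty)$, hence nonincreasing. This gives the first claim. The second follows from (18) with $H=-K$.

(ii) We have $e^{-tK^A}A=Q\,(e^{-tK}Ue^{tK})\,e^{-tK}$, and the middle factor is bounded for $t\ge0$. Thus $K^A$ is a cover, of the same norm as $K$. Maps on inactive modes commute with $e^{-tK}$, so they preserve covers. Applying the same facts to the inverse maps gives invariance.

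(iii) The function $\varphi(A)=\log\|A\cdot\mathcal T\|_F$ is smooth, and $\varphi-f$ is bounded. Along $e^{tH}A$ it is half the logarithm of a positive sum of exponentials. It is therefore convex there, with derivative $\sum_j\operatorname{tr}(\rho_j(A\cdot\mathcal T)H_j)$ at $t=0$. Hence the right side of (8) equals $\mu_0^2$, where $\mu_0=\inf|\nabla\varphi|$. We have $\mu_0>0$ because $\operatorname{tr}\rho_j=1$. Convexity gives
$$\varphi(B)\ge\varphi(A)-|\nabla\varphi(A)|\,D(A,B).$$
Choosing $A$ with $|\nabla\varphi(A)|\le\mu$ proves (21) for every $\mu>\mu_0$. Choosing $B=e^{-tK}$ and letting $t\to\infty$ gives $|\nabla\varphi(A)|\,|K|_\theta\ge1$ for all $A$. So every cover has $|K|_\theta\ge1/\mu_0$.

Conversely, follow the unit vector field $-\nabla\varphi/|\nabla\varphi|$ from $I$ for a time $n$. This is possible because $\mathcal M$ is complete. The endpoint is $e^{nH_n}$, where $|H_n|_\theta\le1$ and $\varphi(e^{nH_n})\le\varphi(I)-\mu_0n$. By convexity, $\varphi(e^{tH_n})\le\varphi(I)-\mu_0t$ for $0\le t\le n$. A limit point $H$ of $(H_n)$ satisfies this for all $t\ge0$. Thus, in eigenbases of the $H_j$, the eigenvalues attached to any nonzero entry of $\mathcal T$ sum to at most $-\mu_0$. It follows that $(-H)_+/\mu_0$ is a cover of norm at most $1/\mu_0$. Hence $R=\mu_0^{-2}$, and the infimum is attained.

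(iv) In a minimal slice decomposition, let $K_j$ project onto the span of the mode-$j$ vectors of the terms that have rank one in mode $j$, each term being assigned to one mode. This is a cover with $|K|_\theta^2\le d\operatorname{srk}$. Conversely, for an optimal cover, every nonzero entry has some $\kappa_{j,i_j}\ge1/d$. There are at most $d^2\sum_j\|K_j\|_F^2=dR$ pairs $(j,i)$ with $\kappa_{j,i}\ge1/d$. The corresponding slices contain all nonzero entries. ∎

**Lemma A.4 (Two clocks).** Let $X$ be an $f$-flow and $Y$ a $g$-flow, for any continuous $f,g$. Let $t(z)$ and $s(z)$ be nonnegative, nondecreasing Lipschitz functions on $[0,Z]$. Then
$$\Big[\tfrac12D(X_t,Y_s)^2\Big]_{z=0}^{z=Z}\le\int\big(f(Y_s)-f(X_t)\big)\,dt+\int\big(g(X_t)-g(Y_s)\big)\,ds.$$
In particular, an $f$-flow is determined by its starting point, and $D(X_t,X_{t+\varepsilon})$ is nonincreasing in $t$.

*Proof.* Partition $[0,Z]$. On each interval, first advance $t$ with $s$ fixed, then advance $s$ with $t$ fixed, applying (4) each time. The integrands are uniformly continuous, so the resulting sums converge to the integrals as the mesh tends to zero. For the last assertions take $g=f$ and $s-t$ constant. ∎

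## B. Proofs of the Main Results

### B.1 Limiting singular values and their total multiplicity

**Construction of the flow:** Take runs with $h\to0$, place $A_k$ at time $kh$, and interpolate along geodesics. These curves are $1$-Lipschitz and start at $I$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a $1$-Lipschitz curve $X$. Summing (19) over a bounded time interval leaves an error $O(h)$, so $X$ is an $f$-flow. Each $X_t$ is a contraction, and $|\det X_{t,j}|=e^{-\theta_jt}$. Put
$$\Lambda(t)=\|X_t\cdot\mathcal T\|,\qquad\ell(t)=f(I)-f(X_t).$$
Identity (23) below shows that this is the function $\Lambda$ of Theorem 3.2.

**Error bound:** Consider any run with $h\le1$. Set $t=kh$ and $\epsilon_k=D(A_k,X_t)$. Add (19) with $B=X_t$ to (4) on $[t,t+h]$ with $B=A_{k+1}$. Since $f(A_{k+1})\le f(A_k)$ and $f(X_{t+s})\ge f(X_t)-s$, we get
$$\tfrac12\epsilon_{k+1}^2-\tfrac12\epsilon_k^2\le h^2(1+h+\epsilon_k)\le h^2(2+\epsilon_k).$$
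Thus $\bar\epsilon=\max_{i\le k}\epsilon_i$ satisfies $\bar\epsilon^2\le2kh^2(2+\bar\epsilon)$, so $\bar\epsilon\le2h\sqrt k+2h^2k$. As $f$ is $1$-Lipschitz, (7) follows.

**Concavity of $\ell$:** At almost every $t$, both $X$ and $\ell$ are differentiable. Let $v(t)\le1$ be the speed of $X$ at such a time. By Lemma A.4, $v$ is nonincreasing.

The left side of (4) on $[t,t+\varepsilon]$ is at least $-D(X_t,B)D(X_t,X_{t+\varepsilon})$. Dividing by $\varepsilon\to0$ gives
$$f(B)\ge f(X_t)-v(t)D(X_t,B).$$
The choice $B=X_{t+\varepsilon}$ shows that $\ell'(t)\le v(t)^2$. Taking $B=X_t$ in (4) and dividing by $\varepsilon^2/2$ gives the reverse inequality. Hence $\ell'=v^2$ almost everywhere, and $\ell$ is concave. Approaching any $t\ge0$ from the right, we obtain
$$f(B)\ge f(X_t)-\sqrt{\ell'_+(t)}\;D(X_t,B)\qquad\text{for all }B,\tag{22}$$
where $\ell'_+$ is the right derivative.

**Limiting slope:** Let $K$ be an optimal cover of $X_t\cdot\mathcal T$, and take $B=e^{-K}X_t$. By Lemma A.3, $D(X_t,B)=\sqrt R$ and $f(B)\le f(X_t)-1$. So (22) gives $\ell'_+(t)\ge1/R$.

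On the other hand, (21) gives $\ell(t)\le\mu\int_0^tv+C_\mu$. Dividing by $t\to\infty$ yields $v(\infty)^2\le\mu\,v(\infty)$ for every $\mu>R^{-1/2}$. Therefore $\ell'_+$ decreases to $1/R$. In particular, $\Lambda$ is a decreasing bijection from $[0,\infty)$ onto $(0,\|\mathcal T\|]$.

**Definition of $\sigma_r$:** Set
$$t_r=\inf\{t\ge0:\ell'_+(t)\le1/r\},\qquad\sigma_r=\Lambda(t_r),$$
with $\inf\emptyset=\infty$ and $\Lambda(\infty)=0$. Since $\ell'_+$ is nonincreasing and right-continuous, $t_r\le s$ holds exactly when $r\le1/\ell'_+(s)$. Thus $t_r$ is nondecreasing and left-continuous. It is zero for $r\le1$, finite for $r<R$, and infinite for $r>R$. By Fubini's theorem,
$$\int_0^\infty\log_+\frac{\sigma_r}{\Lambda(t)}\,dr=\int_0^\infty\!\!\int_0^t\ell'(s)\,\mathbf 1\{t_r\le s\}\,ds\,dr=t.\tag{23}$$
Now (6) follows from (7), (23) and the monotonicity of $\lambda_k$. Differentiating the right side of (6) in $\log\tau$ recovers the length of $\{r:\sigma_r>\tau\}$, which gives uniqueness. Together with Lemma A.3, this proves Theorems 3.2 and 3.4. ∎

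### B.2 Fixed parameter

Write $D_k=D(I,A_k)$ and $\ell_k=\log(\lambda_0/\lambda_k)$.

**Linear growth of $D_k$:** Let $K$ be an optimal cover. Let $V_{j,i}$ be the span of the first $i$ eigenvectors of $K_j$, in decreasing order of eigenvalues. Put $w_{j,i}=\kappa_{j,i}-\kappa_{j,i+1}\ge0$, with $\kappa_{j,p_j+1}=0$. The cover of Lemma A.3(ii) is then $K^A_j=\sum_iw_{j,i}P_{A_jV_{j,i}}$, where $P_V$ is the orthogonal projection onto $V$.

Let $\operatorname{vol}(C|V)$ be the product of the singular values of the restriction of $C$ to $V$, and define
$$b(A)=-\sum_j\frac1{\theta_j}\sum_iw_{j,i}\log\operatorname{vol}(A_j|V_{j,i}).$$
Volumes are multiplicative under composition. For a unit vector $u$,
$$-\log\operatorname{vol}(e^{-suu^*}|V)=-\tfrac12\log\big(1-(1-e^{-2s})\|P_Vu\|^2\big)\ge se^{-s}\|P_Vu\|^2.$$
By Lemma A.3(i), it follows that
$$b(A_{k+1})-b(A_k)\ge he^{-h}\sum_ju_{k,j}^*K_j^{A_k}u_{k,j}\ge he^{-h}.$$
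Also, $-\log\operatorname{vol}(A_j|V_{j,i})$ is at most the sum of the $i$ largest eigenvalues of $-\log|A_j|$. Summation by parts and the Cauchy–Schwarz inequality give $b(A)\le\sqrt R\,D(I,A)$. Since $b(I)=0$,
$$D_k\ge khe^{-h}/\sqrt R.$$

**Proof of (9):** Summing (20) gives $\frac12D_n^2\le he^{2h}\sum_{i<n}(\ell_i+h/2)$. With the previous bound and $\bar R=e^{4h}R$, this yields
$$\sum_{i<n}\ell_i\ge\frac{n^2}2\,a,\qquad a=h\Big(\frac1{\bar R}-\frac1n\Big).$$
Inequality (9) is trivial for $k\le\bar R$. Let $k>\bar R$ and $n=\lceil\sqrt{k\bar R}\,\rceil$, so that $a>0$. Since $\ell_0=0$ and $\sum_{i<n}i<n^2/2$, some $i$ with $1\le i<n$ satisfies $\ell_i\ge ai$.

The rest of the run is a run on a tensor with the same $R$, so the argument can be repeated from time $i$. We obtain an infinite sequence of times, with gaps at most $n-1$, at which $\ell_i\ge ai$. By monotonicity,
$$\ell_k\ge a(k-n+1)\ge h\Big(\frac1{\bar R}-\frac1{\sqrt{k\bar R}}\Big)\big(k-\sqrt{k\bar R}\big)=h\big(\sqrt{k/\bar R}-1\big)^2.$$
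This proves (9) and the first inequality of (10).

**Last inequality of (10):** Fix $\mu>R^{-1/2}$. By (20) and (21), $D_{k+1}^2\le D_k^2+2he^{2h}(\mu D_k+C)$ for a constant $C$. Hence $D_{k+1}\le D_k+he^{2h}(\mu+C/D_k)$ for $k\ge1$. As $D_k\to\infty$, we get $\limsup D_k/k\le he^{2h}\mu$. Using (21) again gives $\limsup\ell_k/(kh)\le e^{2h}\mu^2$. Letting $\mu\downarrow R^{-1/2}$ finishes the proof. ∎

### B.3 Perturbation inequalities

**A common setting for (a) and (b):** Let $X'$ be the flow of a second tensor $\mathcal T'$. We use one of the following choices.

- For (a), let $\mathcal T'=B\cdot\mathcal T$, $Y_s=X'_sB$, $g=f$ and $\delta=0$.
- For (b), let $Y=X'$, $g(A)=\log\|A\cdot\mathcal T'\|$ and $\delta=\|\mathcal T-\mathcal T'\|/\tau$.

In both cases $Y$ is a $g$-flow and $g(Y_s)=\log\|X'_s\cdot\mathcal T'\|$. Take $M$ and $\tau$ as in (b). As long as $f(X_t)\ge\log\tau$ and $g(Y_s)\ge\log\tau$, we have
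$$g(X_t)\le f(X_t)+\delta,\qquad f(Y_s)\le g(Y_s)+\delta.$$
In case (b), this holds because $X_t$ and $Y_s$ are contractions. We claim that, for every $r>0$,
$$\int_0^r\log^2\frac{\sigma_q(\mathcal T)\vee\tau}{\sigma_q(\mathcal T')\vee\tau}\,dq\le D(X_0,Y_0)^2+4\delta r\log\frac M\tau.\tag{24}$$
This gives (12) at once. It gives (11) by taking $r=R$, letting $\tau\to0$ and using Fatou's lemma.

**Synchronizing the clocks:** Put $\bar t_q=\min(t_q,\Lambda^{-1}(\tau))$, so that $\Lambda(\bar t_q)=\sigma_q(\mathcal T)\vee\tau$. Define $\bar s_q$ in the same way for $\mathcal T'$, and set $\bar t_0=\bar s_0=0$. Take the graph $\{(q,\bar t_q,\bar s_q):0\le q\le r\}$ and fill its jumps with segments. Parametrized by $z=q+t+s$, it is a Lipschitz path $(q,t,s)$ with nondecreasing coordinates.

Suppose that $0<t<\Lambda^{-1}(\tau)$ at a point of this path. Then $t_q\le t\le t_{q'}$ for all $q'>q$, and hence $\ell'_+(t)\le1/q\le\ell'_-(t)$. Thus $\ell'(t)=1/q$ along the path, except when $t$ belongs to a countable set. On the preimage of that set, $dt/dz=0$ almost everywhere. The same reasoning applies to $s$, so
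$$dt=-q\,d\big[f(X_t)\big],\qquad ds=-q\,d\big[g(Y_s)\big].\tag{25}$$

Let $\Delta=f(X_t)-g(Y_s)$, so that $dt-ds=-q\,d\Delta$. Let $\Delta_*$ and $D_*$ be the values of $\Delta$ and $D(X_t,Y_s)$ at the end of the path. Lemma A.4 and an integration by parts give
$$
\begin{aligned}
D_*^2-D(X_0,Y_0)^2&\le2\int(\delta-\Delta)\,dt+2\int(\delta+\Delta)\,ds\\
&=\int q\,d(\Delta^2)+2\delta(\bar t_r+\bar s_r)\\
&=r\Delta_*^2-\int\Delta^2\,dq+2\delta(\bar t_r+\bar s_r).
\end{aligned}
$$
The integral $\int\Delta^2dq$ is the left side of (24).

**The boundary terms:** By symmetry we may assume $\Delta_*\ge0$. If $\Delta_*>0$, then $\sigma_r(\mathcal T)>\tau$, so $\bar t_r=t_r$ and $\ell'_+(\bar t_r)\le1/r$. By (22),
$$\Delta_*-\delta\le f(X_{\bar t_r})-f(Y_{\bar s_r})\le D_*/\sqrt r.$$
It follows that $r\Delta_*^2-D_*^2\le2r\delta\Delta_*$, which is also true when $\Delta_*=0$. Finally, (25) and $q\le r$ give
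$$\bar t_r\le r\big(\log(M/\tau)-\Delta_*\big),\qquad\bar s_r\le r\log(M/\tau).$$
Adding these bounds proves (24).

To see that (11) is sharp, take a diagonal tensor with distinct positive entries. As in (1), its singular values are these entries. For $B_j=\operatorname{diag}(e^{\theta_ja_i})_i$ with small $a_i$, both sides of (11) equal $\sum_ia_i^2$.

**Proof of (c):** Put $\mathcal T=\mathcal S+\mathcal E$, $\sigma=\sigma_r(\mathcal T)$ and $\omega=\sqrt{R(\mathcal S)/r}<1$. We may assume $\sigma>0$. The tuple $A=X_{t_r}$ is a contraction, so $\|A\cdot\mathcal S\|\le\sigma+\|\mathcal E\|$. Let $K$ be an optimal cover of $A\cdot\mathcal S$. By (22) and Lemma A.3,
$$\sigma e^{-\omega}\le\|e^{-K}A\cdot\mathcal T\|\le e^{-1}(\sigma+\|\mathcal E\|)+\|\mathcal E\|.$$
Hence $\sigma(1-\omega)\le\sigma(e^{1-\omega}-1)\le(1+e)\|\mathcal E\|\le4\|\mathcal E\|$. ∎

### B.4 Variational formulas

Put $\tau=\Lambda(t)$. By (23), $r\log\Lambda(t)+t\ge\int_0^r\log(\sigma_q\vee\tau)\,dq$, with equality when $\tau\ge\sigma_r$. Take $\tau=\sigma_r$, or let $\tau\downarrow0$ if $\sigma_r=0$. This gives
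$$\frac1r\int_0^r\log\sigma_q\,dq=\inf_{t\ge0}\Big(\log\Lambda(t)+\frac tr\Big).\tag{26}$$

**Proof of (14):** Let $\chi(A)=\sum_jp_j^{-1}\log|\det A_j|$. The function $f-\chi$ is unchanged when each $A_j$ is rescaled, so its infimum is the logarithm of the right side of (14). Since $\chi(X_t)=-t/\bar p$, identity (26) shows that the logarithm of the left side is $\inf_t(f-\chi)(X_t)$. It remains to show that this is at most $(f-\chi)(B)$ for every $B$.

Let $Y_s=(e^{-s\theta_j/p_j}B_j)_j$. Differentiating (3) gives $\frac d{ds}\frac12D(A,Y_s)^2=\chi(A)-\chi(Y_s)$ for every $A$, so $Y$ is a $\chi$-flow. Lemma A.4 with $s=t$ yields
$$-\tfrac12D(I,B)^2\le\int_0^t\big[(f-\chi)(B)-(f-\chi)(X_s)\big]\,ds.$$
Dividing by $t\to\infty$ proves the claim.

**Proof of (15):** Represent $X_t$ by $e^{-L}$, where $L_j\succeq0$ and $\operatorname{tr}L_j=\theta_jt$. Let $P_j$ remove the $k-1$ leading eigenvectors of $L_j$, or all of them if $p_j<k$. The remaining eigenvalues are at most $\theta_jt/k$. Therefore
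$$c_k\le\|Pe^L\cdot(e^{-L}\cdot\mathcal T)\|\le e^{t/k}\Lambda(t),$$
and (26) gives the upper bound.

Now let $P$ attain $c_k$. The tuple $I-P$ is a cover of $\mathcal S=\mathcal T-P\cdot\mathcal T$, so $R(\mathcal S)\le\Theta k$. Inequality (13) with $\mathcal E=P\cdot\mathcal T$ and $r=4\Theta k$ gives the lower bound. ∎

### B.5 Spiked tensors

**Proof of Corollary 3.8:** In each mode, the vectors of a best rank-one approximation lie in the span of the components, and (5) preserves that span. We may therefore take $p_j=m$ for $j\in J$, so that $\bar p=m$.

Write $\mathcal S=B\cdot\mathcal S_0$, where $B_j$ has columns $x_{j,i}$, and $\mathcal S_0$ has $e_i$ in place of $x_{j,i}$ in every active mode. Then $|B_j|=G_j^{1/2}$. Since $\mathcal S_0$ has orthonormal factors in at least two modes, the Cauchy–Schwarz inequality shows that its heaviest term is a best rank-one approximation. Deflating that term multiplies its weight by $e^{-h}$ and leaves the others unchanged. As in (1), $\sigma_r(\mathcal S_0)=\beta_{\lceil r\rceil}$ for $r\le m$, and $\sigma_r(\mathcal S_0)=0$ for $r>m$.

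Theorem 3.4 gives $R(\mathcal S)=m$, and (11) gives (17). Replacing $\mathcal S_0$ by $B\cdot\mathcal S_0$ multiplies the right side of (14) by $\prod_j|\det B_j|^{1/m}$, which gives (16). ∎

**Proof of Corollary 3.9:** We have $1-abc\le3-a-b-c$ on $[-1,1]^3$. The Sudakov–Fernique inequality therefore compares $\mathcal W(u,v,w)$ with a sum of three independent Gaussian linear forms, and gives $\mathbb E\|\mathcal W\|\le3\sqrt p$. By Gaussian concentration, $\|\mathcal W\|/\sqrt{3p}\le2$ except with probability at most $\exp(-(2\sqrt3-3)^2p/2)\le e^{-p/10}$.

On this event, (13) gives the upper bound on $N(\tau)$. Truncation at $\tau<\beta_m$ does not increase the integrand of (17). By (12), (17) and the triangle inequality,
$$\Big(\int_0^m\log^2\frac{\sigma_r(\mathcal T)\vee\tau}{\beta_{\lceil r\rceil}}\,dr\Big)^{1/2}\le\Gamma+\sqrt{\frac{8m}\tau\log\frac{\|\mathcal S\|+2}\tau}.$$
The integrand is at least $\log^2(\beta_m/\tau)$ for $N(\tau)<r\le m$. This gives the lower bound. ∎

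### B.6 The example of §3.2.1

Choose coordinates in which $x_1=(c,s)$ and $x_2=(c,-s)$. Let $A_t$ solve
$$A'=-\tfrac12(u_1u_1^\top+u_2u_2^\top)A,\qquad u_i=Ax_i/\|Ax_i\|,\qquad A_0=I.$$
The solution is diagonal, so $\|Ax_1\|=\|Ax_2\|$, and both terms of $A\cdot\mathcal T$ are best rank-one approximations. With $L=\log|BA^{-1}|$, the derivative computed in Lemma A.2 and inequality (18) give
$$\tfrac d{dt}\tfrac12D(A,B)^2=\tfrac12\big(u_1^\top Lu_1+u_2^\top Lu_2\big)\le f(B)-f(A).$$
Hence $A_t=X_t$ by Lemma A.4.

Put $a=\langle u_1,u_2\rangle$. Direct differentiation gives $\ell'=(1+a^2)/2$ and $a'=-a(1-a^2)$. Thus $a$ decreases from $\alpha$ to $0$, and $\Lambda^2(1-a^2)/a$ is constant. For $1<r<2$, the time $t_r$ is the first time at which $a\le\sqrt{(2-r)/r}$. For $r\ge2$ it is infinite. Substituting gives the stated formula. ∎
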